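# Counting and approaching isolated low-rank matrices in a matrix subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many isolated matrices of rank $r$ can a $d$-dimensional matrix subspace contain, and how slowly can alternating projections converge to one of them? Nakatsukasa, Soma and Uschmajew proved local linear convergence under a nontangentiality condition. We determine how much survives when the solution is only assumed to be isolated. For fixed $r$ and matrices of arbitrary size, the worst-case local error after $\ell$ steps decays like $\ell^{-\alpha}$ with $\alpha=2^{-\Theta(\sqrt d)}$. For $r=1$ this slow convergence occurs in a subspace with a rank-one basis, at a matrix that every such basis needs. For fixed $r$, the largest number of isolated solutions up to scaling is $2^{\Theta(\sqrt d)}$. For nontangential solutions it is $(1+r/\sqrt d)^{\Theta(d)}$, uniformly in $r$ and $d\ge2$. The classical size-independent bounds have $d$ in the exponent in place of $\sqrt d$.

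## 1 Introduction

Let $\mathcal M\subseteq\mathbb R^{m\times n}$ be a subspace of dimension $d$. To compute a low-rank basis of $\mathcal M$, Nakatsukasa, Soma and Uschmajew [14] repeatedly estimate a rank $r$ and then run the iteration

$$X_{\ell+1}=\frac{\mathcal P_{\mathcal M}(\mathcal T_r(X_\ell))}{\|\mathcal P_{\mathcal M}(\mathcal T_r(X_\ell))\|},\tag{1}$$

which they call Phase II. Here $\mathcal T_r$ is best rank-$r$ approximation and $\mathcal P_{\mathcal M}$ is orthogonal projection. They prove local linear convergence to a normalized $X_*\in\mathcal M$ of rank $r$, provided that

$$\mathcal M\cap T_{X_*}\mathcal R_r=\operatorname{span}\{X_*\},\tag{2}$$

where $\mathcal R_r$ is the set of matrices of rank at most $r$.

We call a matrix $X_*\in\mathcal M$ of rank exactly $r\geq 1$ a *solution*, and we count solutions up to scaling. A solution is *nontangential* if (2) holds. It is *isolated* if all nearby matrices in $\mathcal M\cap\mathcal R_r$ are multiples of it. Nontangential solutions are isolated.

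Two questions arise about the reach of this convergence theorem. Among how many limits may the iteration have to choose? And what rate remains if (2) is weakened to isolatedness? In the applications of [14], such as separating images or resolving a cluster of eigenvalues, the matrices are large and $d$ is small. We therefore ask for answers that do not involve $m$ and $n$.

### 1.1 Our contribution

Put $k=\lfloor\sqrt{d-1}\rfloor$, and let $C$ denote an absolute constant.

- The number of nontangential solutions is at most the number of plane partitions with at most $d-1$ parts, each at most $r$. Real examples attain the number of those that fit in a $k\times k$ square. The logarithms of the two numbers have the same order (Theorem 2 and Corollary 3).
- There are at most $\exp(Cr^2\sqrt d)$ isolated solutions. Each satisfies a Hölder error bound with exponent at least $\exp(-Cr^3\sqrt d)$ (Theorem 5).
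- Near an isolated solution, (1) has error $O(\ell^{-\alpha})$ with $\alpha\ge\exp(-Cr^3\sqrt d)$. For $d\ge10$, an example shows that no $\alpha>1/(2^{k-2}-1)$ is valid in general (Theorems 10 and 11).

Most of the work goes into showing that the examples are extremal: larger matrices cannot make the problem substantially worse. The constants in the exponents are not determined, and we do not treat solutions that are not isolated.

### 1.2 Earlier work

Bézout's theorem bounds the number of nontangential solutions by $(r+1)^{d-1}$. The effective Łojasiewicz inequalities of Gwoździewicz [9] and Kollár [11], applied to the minors, give a Hölder exponent $(r+1)^{-O(d)}$ at isolated solutions. These are the best size-independent bounds that we know in the literature.

Bounds that use the determinantal structure depend on the size. This applies to the degree of $\mathcal R_r$ [10], to its Euclidean distance degrees [17], and to the exponent $(4\cdot9^{n(m+n-r)-1})^{-1}$ of Chen, Sun and Zhang [4]. For symmetric matrices and $r=1$, solutions are zeros of a space of quadrics of codimension $d$. For finite intersections of such quadrics, the order $2^{O(\sqrt d)}$ is predicted by the conjectures of Eisenbud, Green and Harris [8].

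Convergence of alternating projections without transversality is studied in [6, 15]. Ochiai, Sekiguchi and Waki [16] relate exact rates to orders of contact for convex sets.

### 1.3 Outline and notation

Section 2 counts nontangential solutions. Section 3 treats a class of sparse bilinear systems, to which Section 4 reduces the general isolated case. Section 5 contains the convergence analysis and the slow example.

*Notation.* Norms are Frobenius norms, and $\rho(X)=\operatorname{dist}(X,\mathcal R_r)$. For subspaces $\mathcal U\subseteq\mathbb R^m$ and $\mathcal V\subseteq\mathbb R^n$, let $\mathcal U\otimes\mathcal V$ be the span of the matrices $uv^T$ with $u\in\mathcal U$, $v\in\mathcal V$, and put

$$T(\mathcal U,\mathcal V)=\mathcal U\otimes\mathbb R^n+\mathbb R^m\otimes\mathcal V.$$

A matrix used in place of a subspace stands for its column space. Thus the tangent space of $\mathcal R_r$ at a rank-$r$ matrix $UV^T$ is $T(U,V)$.

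A *change of coordinates* is a map $X\mapsto GXH^T$ with $G,H$ invertible. "Generic" means outside a proper algebraic subset. A *Young diagram* is a finite set of matrix positions closed under moving up and left. A *plane partition* fills a Young diagram with positive integers, its *parts*, that decrease weakly along rows and columns.

## 2 Counting nontangential solutions

For $U=\begin{bmatrix}I\\ \Xi\end{bmatrix}$ and $V=\begin{bmatrix}I\\ \Theta\end{bmatrix}$, the space $T(U,V)$ is the kernel of

$$\phi_{\Xi,\Theta}(X)=[-\Xi\ \ I]\,X\,[-\Theta\ \ I]^T.$$

On $\mathcal M$, a few well-placed entries of this matrix suffice. The following lemma is a version of the Borel-fixedness of generic initial ideals; compare [1].

**Lemma 1.** *Let $q=\dim\mathcal M-\dim(\mathcal M\cap T(\mathcal U,\mathcal V))$. After a generic change of coordinates, $\mathcal U$ and $\mathcal V$ have bases of the above form, and there is a Young diagram with $q$ cells on which the entries of $\phi_{\Xi,\Theta}(X)$ are linearly independent functions of $X\in\mathcal M$.*

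*Proof.* The condition is Zariski open, so one choice of coordinates suffices. Take $\Xi=0$ and $\Theta=0$, so that $\phi_{\Xi,\Theta}$ extracts a lower right block. We may still change coordinates within this block.

Give its cell $(i,j)$ the weight $ni+j$. Over all such changes of coordinates, choose a set $S$ of $q$ independent entries of least total weight. The cell weights are distinct, so in the chosen coordinates $S$ is the unique basis of minimum weight.

Suppose that for some $i$ there are $c\ge1$ cells $(i+1,j)\in S$ with $(i,j)\notin S$. Move them up to obtain a lighter set $S'$. Add $s$ times row $i+1$ to row $i$, and expand the determinant of the entries in $S'$ as a polynomial in $s$. The coefficient of $s^c$ is a signed sum of determinants of sets with the same weight as $S$. The set $S$ occurs once, and the other determinants vanish by uniqueness. So $S'$ is independent for some $s$, a contradiction. The same argument applies to columns. ∎

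Let $N(d,r)$ be the largest number of nontangential solutions in a real matrix subspace of dimension at most $d$, over all matrix sizes. Let $\Pi(q,r)$ count the plane partitions with at most $q$ parts, each at most $r$, including the empty one.

**Theorem 2.** *For all positive integers $a,b$ with $ab\le d-1$,*

$$\prod_{i=1}^a\prod_{j=1}^b\frac{r+i+j-1}{i+j-1}\ \le\ N(d,r)\ \le\ \Pi(d-1,r).$$

By MacMahon's formula, the left side counts those plane partitions on the right that fit in an $a\times b$ rectangle. The proof of the upper bound is modelled on Lovász's proof of the two families theorem [13].

*Proof.* **Upper bound.** We may assume $\dim\mathcal M=d$. Let $X_j=U_jV_j^T$, $j=1,\dots,J$, be distinct nontangential solutions. Choose a hyperplane $\mathcal M_0\subset\mathcal M$ containing none of them. For $i\ne j$, the space $T(U_i,V_j)$ contains both $X_i$ and $X_j$. Together with (2), this gives

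$$\mathcal M_0\cap T(U_i,V_j)=\{0\}\quad\Longleftrightarrow\quad i=j.$$

Apply Lemma 1 to $\mathcal M_0$ and all pairs $(U_j,V_j)$, with a common change of coordinates. We obtain matrices $\Xi_j,\Theta_j$ and diagrams $\lambda_j$ with $d-1$ cells. Let $f_j(\Xi)$ be the determinant of the map

$$\mathcal M_0\ni X\longmapsto\phi_{\Xi,\Theta_j}(X)|_{\lambda_j}.$$

Then $f_j(\Xi_i)\neq0$ exactly when $i=j$. Hence the polynomials $f_j$ are linearly independent. We show that they lie in a space of dimension at most $\Pi(d-1,r)$.

For an $r$-set $K$ of rows, let $p_K$ be the corresponding minor of $\begin{bmatrix}I\\ \Xi\end{bmatrix}$, and give it the weight $\max K-r$. A column of $\lambda_j$ of height $h$ contributes $h$ functionals to the determinant. They arise by applying $[-\Xi_{\le h}\ \ I_h]$ to $r+h$ fixed functionals, where $\Xi_{\le h}$ consists of the first $h$ rows of $\Xi$. Their exterior product is linear in the maximal minors of this matrix. Up to sign, these minors are the $p_K$ of weight at most $h$. Therefore $f_j$ is a combination of products of the $p_K$ of total weight at most $d-1$.

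Order the $r$-sets componentwise. The straightening law [3, Ch. 4] rewrites $p_Kp_L$, for incomparable $K,L$, as a combination of products $p_{K'}p_{L'}$ with the same multiset of indices and $K'\le K,L,L'$. Repeating this expresses every product through products along chains. The total weight never increases, because

$$\max L'=\max(K\cup L),\qquad \max K'\le\min(\max K,\max L).$$

Omit the factors $p_{\{1,\dots,r\}}=1$. To $K=\{i_1<\dots<i_r\}$ associate the partition conjugate to $(i_r-r,\dots,i_1-1)$. It has $\max K-r$ parts, each at most $r$. A decreasing chain thus becomes the list of rows of a plane partition, and its total weight becomes the number of parts. This proves $J\le\Pi(d-1,r)$.

**Lower bound.** We use a degeneration argument from real enumerative geometry; see [18]. For matrices of size $(a+r)\times(b+r)$, the variety $\mathcal R_r$ has codimension $ab$, and its degree is the stated product. Its minors form a Gröbner basis with squarefree leading monomials [10, 19].

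Rescaling the entries by suitable powers of $\varepsilon$ therefore gives a flat family whose fibre at $\varepsilon=0$ is a reduced union of $\deg\mathcal R_r$ coordinate subspaces of codimension $ab$. A generic real subspace of dimension $ab+1$ meets each of them transversally in a real line that lies in none of the others.

A flat family is smooth near a smooth point of a fibre. By the implicit function theorem, these lines persist for small real $\varepsilon\ne0$ as real transversal intersections at smooth points. Smooth points of $\mathcal R_r$ have rank $r$. Undoing the rescaling gives the required subspace. ∎

**Corollary 3.** *Let $q=d-1\ge1$ and $k=\lfloor\sqrt q\rfloor$. Then*

$$\binom{2k}{k}\le N(d,1)\le e^{\pi\sqrt{2q/3}},\qquad \Big(1+\frac r{\sqrt q}\Big)^{q/3}\le N(d,r)\le\Big(1+\frac r{\sqrt q}\Big)^{9q}.$$

*Proof.* Take $a=b=k$. For $r=1$ the product equals $\binom{2k}k$. In general it is at least $(1+r/k)^{k^2}$, by convexity of $x\mapsto\log(1+r/x)$. Also $k^2\ge q/3$.

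Put $P=\Pi(q,1)$. For every $s>0$,

$$P\le e^{sq}\prod_{i\ge1}(1-e^{-si})^{-1}\le e^{sq+\pi^2/(6s)}.$$

Hence $P\le e^{\pi\sqrt{2q/3}}\le2^{4\sqrt q}$. A plane partition is determined by its $r$ superlevel sets, so $\Pi(q,r)\le P^r$. For $r\le\sqrt q$, this is at most $(1+r/\sqrt q)^{4q}$.

For $r>\sqrt q$, divide each part with remainder by $h=\lceil(r+1)/(k+1)\rceil\le1+r/\sqrt q$. The quotients are at most $k$. Recording the diagram, the quotients and the remainders gives

$$\Pi(q,r)\le P^{k+1}h^q\le2^{8q}h^q\le(1+r/\sqrt q)^{9q}.\qquad∎$$

For example, $184756\le N(101,1)<2\cdot10^{11}$, whereas Bézout's bound is $2^{100}$.

## 3 Bilinear equations on a hyperbolic cross

A Young diagram with $N$ cells lies in the hyperbolic cross $\{(i,j):ij\le N\}$. We call a real system $f(z)=0$ *$N$-thin* if there are linear forms $u_i(z),v_j(z)$ such that every equation is an affine function of $z$ plus a linear combination of products $u_iv_j$ with $ij\le N$. The numbers of equations and unknowns are unrestricted.

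**Lemma 4.** *There is an integer $L=L(N)\le e^{C\sqrt N}$ such that the real solution set $Z$ of every $N$-thin system has these properties.*

1. *It has at most $L$ connected components.*
2. *Near each point of $Z$, we have $\operatorname{dist}(z,Z)=O(\|f(z)\|^{1/L})$.*

The volume computation below is the one for toric rings of Ferrers graphs [5]. The last step adapts the use of the normalized blow-up by Ein and Lazarsfeld [7].

*Proof.* By adding variables and linear equations, we may assume that $u_1,\dots,u_N,v_1,\dots,v_N$ are distinct coordinates of $z\in\mathbb R^D$. Put $F=\|f\|^2$. We may assume that $F$ is nonconstant.

**Step 1: a root count.** We claim that for every affine map $A:\mathbb C^D\to\mathbb C^D$, the system

$$\nabla F(z)=A(z)\tag{3}$$

has at most $L$ isolated complex solutions.

Call a set of positive integers *admissible* if, for each $j$, its $j$th largest element is at most $N/j$. Let $W$ be the number of admissible sets, and put $h=\lceil\sqrt N\rceil$. An admissible set has at most $h/2^j$ elements in $(2^jh,2^{j+1}h]$. Using $\sum_{i\le x}\binom ni\le(en/x)^x$, we obtain

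$$W\le2^h\prod_{j\ge0}(e4^j)^{h/2^j}\le e^{6h}.$$

Let $P$ be the convex hull of the exponents of $1$, of all variables, and of the products $u_iv_j$ with $ij\le N$. We first show that $D!\operatorname{vol}P\le W^2$. Variables other than the $u_i,v_j$ only form pyramids of height one, so we can ignore them.

Put $u_0=v_0=1$. A point of $P$ is represented by a probability distribution on the cells $0\le i,j\le N$ with $ij\le N$. Choose a representation minimizing the mean of $ij$. It cannot charge both $(i,j)$ and $(i',j')$ with $i<i'$ and $j<j'$, since mass could then be moved to $(i,j')$ and $(i',j)$. Its support therefore lies on a monotone lattice path from $(N,0)$ to $(0,N)$ within these cells.

Each such path spans a unimodular simplex and is determined by a Young diagram in the hyperbolic cross. The diagram is in turn determined by two admissible sets, namely its row lengths and its column lengths measured from the diagonal. This proves the volume bound.

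The equation of (3) belonging to $u_i$ is supported in $P+\Delta_i$. Here $\Delta_i\subseteq P$ is the simplex of exponents of $1$ and of the $v_j$ with $j\le N/i$. The symmetric statement holds for $v_j$, and all other equations are supported in $P$. These polytopes contain the origin. By the theorem of Li and Wang [12], their mixed volume bounds the number of isolated solutions in $\mathbb C^D$. It is normalized so that $D$ copies of $P$ give $D!\operatorname{vol}P$.

Expand the mixed volume multilinearly. A term is specified by the two sets of indices at which a simplex is selected. It vanishes unless both sets are admissible, since otherwise some $j$ simplices lie in a space of dimension less than $j$. By monotonicity, each term is at most $W^2$. The claim follows with $L=W^4$.

**Step 2: components.** Choose a closed ball about the origin whose interior meets every component of $Z$. Within the ball, the components have disjoint compact neighbourhoods with $F>0$ on their relative boundaries.

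For small $\varepsilon>0$, the minimum of $F+\varepsilon\|z\|^2$ on each neighbourhood is attained neither on this boundary nor on the bounding sphere. This persists under a small linear perturbation, which by Sard's theorem can make all critical points nondegenerate. Each component thus gives a different isolated solution of a system (3).

**Step 3: the error bound.** Let $\nu:Y\to\mathbb C^D$ be the normalized blow-up of the ideal generated by the partial derivatives of $F$. The map

$$\psi=(\nu,[\nabla F]):Y\to\mathbb C^D\times\mathbb P^{D-1}$$

is finite. Let $E$ be a prime divisor along which the pulled-back ideal has order $a\ge1$. We claim that $a\le L$.

At a general point $y\in E$, both $Y$ and $E$ are smooth and $\psi|_E$ is an immersion. Locally, $E=\{w=0\}$ and $\nabla F\circ\nu=w^a\xi$ with $\xi(y)\ne0$. Choose an affine map $A$ with $A(\nu(y))=\xi(y)$ such that the graph of $[A]$ is transversal to $\psi|_E$ at $y$. This is possible because the derivative of $[A]$ can be prescribed freely.

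Near $y$, the preimage of this graph is a smooth curve transversal to $E$. On it, $\nabla F=\varepsilon(w)A$, where $\varepsilon(w)$ vanishes to order $a$. The map $\nu$ is an isomorphism away from the critical locus. So for small $\varepsilon_0\neq0$, the $a$ roots of $\varepsilon(w)=\varepsilon_0$ give distinct isolated solutions of $\nabla F=\varepsilon_0A$. Step 1 yields $a\le L$.

Now fix $z_*\in Z$, and suppose that $E$ meets $\nu^{-1}(z_*)$. The differential of $F\circ\nu$ is divisible by $w^a$. Hence $F\circ\nu$ is constant on $E$, the constant is $F(z_*)=0$, and the order of vanishing is at least $a+1$.

Since $L(a+1)\ge(L+1)a$, the quotient of $(F\circ\nu)^L$ by the $(L+1)$st power of a local generator of the ideal has no polar divisor near $\nu^{-1}(z_*)$. By normality it is holomorphic there. As $\nu$ is proper, it follows that

$$\|\nabla F\|\ge c|F|^{L/(L+1)}\quad\text{near }z_*.$$

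Along the real negative gradient flow, $F^{1/(L+1)}$ thus decreases at least at a constant rate per unit of length. Therefore $\operatorname{dist}(z,Z)=O(\|f(z)\|^{2/(L+1)})$, which implies assertion 2. ∎

## 4 Isolated solutions with tangencies

**Theorem 5.** *A real matrix subspace $\mathcal M$ of dimension $d$ has at most $\exp(Cr^2\sqrt d)$ isolated solutions of rank $r$. For each of them, there is $c>0$ such that*

$$\rho(X)\ge c\,\operatorname{dist}(X,\operatorname{span}\{X_*\})^{\mu}\qquad\text{for all }X\in\mathcal M\text{ near }X_*,\tag{4}$$

*where $\mu\le\exp(Cr^3\sqrt d)$.*

The difficulty is that $\mathcal M\cap T_{X_*}\mathcal R_r$ can have dimension comparable to $d$. We show that all such large tangencies are caused by two fixed subspaces of dimension at most $\sqrt d$. We then build a thin system that treats these subspaces separately.

### 4.1 Three reductions

**Lemma 6.** *Let $\mathcal X\subseteq\mathbb R^{m\times n}$ be semialgebraic, and let $s>\dim\mathcal X+r$ be an integer. There are $G'\in\mathbb R^{s\times m}$ and $H'\in\mathbb R^{s\times n}$ such that $X\mapsto G'XH'^T$ preserves $\min(\operatorname{rank}X,r+1)$ on $\mathcal X$.*

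*Proof.* For fixed $X$, choose $j=\min(\operatorname{rank}X,r+1)$ independent columns. The matrices $G'$ that make them dependent have codimension at least $s-j+1>\dim\mathcal X$. So the bad pairs $(X,G')$ form a set of dimension less than $sm$, and some $G'$ works for every $X$. Repeat the argument on the right. ∎

Apply this to the unit sphere of $\mathcal M$ with $s=d+r$. The resulting map is injective on $\mathcal M$, preserves isolated solutions, and increases $\rho$ by at most a constant factor. It therefore suffices to prove Theorem 5 for $m=n=d+r$, which we assume for the rest of this section.

Given subspaces $\mathcal P,\mathcal Q$, a bar denotes orthogonal projection onto their complements. We project left factors $U$ onto $\mathcal P^\perp$, right factors $V$ onto $\mathcal Q^\perp$, and matrices $X$ on both sides. Thus $\overline{UV^T}=\bar U\bar V^T$.

**Lemma 7.** *There are $\mathcal P,\mathcal Q$ of dimension at most $\sqrt d$ such that*

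$$\dim(\bar{\mathcal M}\cap T(\mathcal U,\mathcal V))\le r\sqrt d$$

*for all $\mathcal U\subseteq\mathcal P^\perp$ and $\mathcal V\subseteq\mathcal Q^\perp$ of dimension at most $r$.*

*Proof.* Start with $\mathcal P=\mathcal Q=\{0\}$. While a violating pair exists, add $\mathcal U$ to $\mathcal P$ and $\mathcal V$ to $\mathcal Q$. Each step lowers $\dim\bar{\mathcal M}$ by more than $r\sqrt d$, so there are at most $\sqrt d/r$ steps. ∎

Fix these subspaces. For a change of coordinates $(G,H)$, let $\Lambda(X)$ list the entries of $GXH^T$ with $ij\le4r^2d$. This list includes the first $r$ rows and columns. For a matrix subspace $\mathcal N$, define

$$\operatorname{def}(\mathcal N;\mathcal U,\mathcal V)=\dim\{(X,Z)\in\mathcal N\times T(\mathcal U,\mathcal V):\Lambda(X)=\Lambda(Z)\}.$$

As the dimension of a kernel, this is upper semicontinuous in subspaces $\mathcal U,\mathcal V$ of fixed dimensions.

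**Lemma 8.** *Fix $\mathcal N$ of dimension at most $d$, and $\mathcal U,\mathcal V$ of dimension at most $r$. For generic $(G,H)$,*

$$\operatorname{def}(\mathcal N;\mathcal U,\mathcal V)=\dim(\mathcal N\cap T(\mathcal U,\mathcal V)).$$

*Proof.* Work in the coordinates of Lemma 1, and let $\Lambda(X-Z)=0$. Each cell $(i,j)$ of the diagram has $ij\le d$, so $(i+r)(j+r)\le4r^2d$. Hence $\phi_{\Xi,\Theta}(X)=\phi_{\Xi,\Theta}(X-Z)$ vanishes on the diagram, and by Lemma 1 it vanishes entirely. Since the first $r$ rows and columns of $X-Z$ are zero, this gives $X=Z$. ∎

### 4.2 A thin system

Fix a *type*, that is, a decomposition $r=r_0+r_1+r_2$ into nonnegative integers. Split factors with $r$ columns accordingly, as $U=[U_0\ U_1\ U_2]$ and $V=[V_0\ V_1\ V_2]$. Consider the following equations in $X\in\mathcal M$, $U$ and $V$:

$$\Lambda(X-UV^T)=0,\qquad\Lambda(\bar X-\bar U_0\bar V_0^T)=0,\qquad\bar U_1=0,\qquad\bar V_2=0.\tag{5}$$

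Call a triple $(X,U,V)$ *regular* if $\bar U_0,\bar V_0,U_1,V_2$ have full column rank and

$$\operatorname{def}(\bar{\mathcal M};\bar U_0,\bar V_0)\le r\sqrt d,\qquad\operatorname{def}(\mathcal M;U_1,V_2)\le1.$$

Regularity is an open condition.

**Lemma 9.** *For each $\Lambda$ and each type, there are $G',H'$ with at most $6r\sqrt d$ rows such that every regular triple satisfying (5) and*

$$G'(X-UV^T)H'^T=0\tag{6}$$

*has $\operatorname{rank}X\le r$.*

*Proof.* Consider the solutions $(\dot X,\dot U,\dot V)$ of the linearization of (5) at a regular triple. Put $Z=\dot U_0V_0^T+U_0\dot V_0^T$. By the second equation and regularity, imposing $\bar Z=0$ costs at most $r\sqrt d$ linear conditions.

Since $\bar U_0$ and $\bar V_0$ have full column rank, $\bar Z=0$ implies that, for some matrix $\Gamma$, the columns of $\dot U_0-U_0\Gamma$ lie in $\mathcal P$ and those of $\dot V_0+V_0\Gamma^T$ lie in $\mathcal Q$. The columns of $\dot U_1$ and $\dot V_2$ also lie in $\mathcal P$ and $\mathcal Q$, respectively. Hence

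$$Z+\dot U_1V_1^T+U_2\dot V_2^T\in\mathcal P\otimes\operatorname{ran}V+\operatorname{ran}U\otimes\mathcal Q.$$

Making this matrix zero costs at most $2r\sqrt d$ further conditions. The first equation then becomes

$$\Lambda(\dot X)=\Lambda(U_1\dot V_1^T+\dot U_2V_2^T),$$

which confines $\dot X$ to a space of dimension at most one.

Altogether, $\dot X$ ranges over a space of dimension at most $3r\sqrt d+1$. Stratifying the regular solutions of (5) into manifolds, we see that their $X$-components form a semialgebraic set $\mathcal X$ of at most this dimension. Apply Lemma 6 to $\mathcal X$ with $s=\lfloor3r\sqrt d\rfloor+r+2$. Equation (6) gives $\operatorname{rank}(G'XH'^T)\le r$, and hence $\operatorname{rank}X\le r$. ∎

The products in (5) and (6) fall into at most $3r$ groups, one for each column of the factors in each of three equations. Every group lies in a hyperbolic cross with parameter $36r^2d$. Interleaving the indices of the groups shows that the system is $324r^4d$-thin. From now on,

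$$L=L(324r^4d)=\exp(O(r^2\sqrt d)).$$

We need one more observation. If $X_*=UV^T$ is an isolated solution, then for every splitting of the factors,

$$\mathcal M\cap T(U_1,V_2)\subseteq\operatorname{span}\{X_*\}.\tag{7}$$

Indeed, adding an element of $T(U_1,V_2)$ to $X_*$ only changes $V_1$ and $U_2$, so the rank stays at most $r$.

### 4.3 Proof of Theorem 5

**The count.** Every solution $X$ has a factorization in which $U_1$ is a basis of $\operatorname{ran}X\cap\mathcal P$. After a change of basis among the remaining columns, $V_2$ is a basis of $\operatorname{ran}[V_0\ V_2]\cap\mathcal Q$. Then $\bar U_0,\bar V_0$ have full column rank, and $r_0=\operatorname{rank}\bar X$. This assigns a type to $X$.

In every factorization of this type with $\bar U_1=0$ and $\bar V_2=0$, the four subspaces relevant to regularity are determined by $X$:

- $\bar U_0$ and $\bar V_0$ span the column and row spaces of $\bar X$.
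- $U_1$ spans $\operatorname{ran}X\cap\mathcal P$.
- $V_2$ spans the intersection of $\mathcal Q$ with the row space of the matrix obtained by projecting $X$ on the left only.

Take finitely many distinct isolated solutions $X_j$ of one type. Scale them to satisfy a common equation $\langle B,X\rangle=1$, and add this equation to (5) and (6). Choose $(G,H)$ generically, and then $G',H'$ by Lemma 9. Let $Z_j$ be the set of triples that satisfy the system and have $X=X_j$. It is nonempty and closed.

The leading $r\times r$ block of $GX_jH^T$ is invertible. A matrix of rank at most $r$ with this property is determined by its first $r$ rows and columns. Hence $UV^T=X_j$ throughout $Z_j$. By Lemmas 7 and 8 and by (7), all points of $Z_j$ are regular.

Nearby triples satisfying the system are therefore regular too. By Lemma 9 they have $\operatorname{rank}X\le r$, and so $X=X_j$ by isolatedness. Thus $Z_j$ is also open in the solution set of the system. Lemma 4 shows that there are at most $L$ matrices $X_j$. Summing over at most $(r+1)^2$ types proves the count.

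**The error bound.** Put $\mu=(2L)^{r+1}$, and suppose that (4) fails. Then there is a sequence of matrices $X\to X_*$ in $\mathcal M$ with

$$\delta=\operatorname{dist}(X,\operatorname{span}\{X_*\})\in(0,1),\qquad\rho(X)\le\delta^\mu.$$

Write $\mathcal T_r(X)=UV^T$ with bounded factors. We split these factors, starting with all columns in group $0$.

Suppose that group $0$ currently has $j\geq1$ columns and that $\sigma_{\min}(\bar U_0)<\delta^{(2L)^j}$. Multiply $U_0$ and $V_0$ on the right by the same orthogonal matrix, so that one column of $\bar U_0$ has norm below this threshold. Move that pair of columns to group $1$. If instead $\sigma_{\min}(\bar V_0)$ is below the threshold, move a pair to group $2$ in the same way. Continue until no move is possible, and put $\eta=\delta^{(2L)^{r_0}}\le\delta$. Then

$$\rho(X),\ \|\bar U_1\|,\ \|\bar V_2\|=O(\eta^{2L}),\qquad\sigma_{\min}(\bar U_0),\ \sigma_{\min}(\bar V_0)\ge\eta.\tag{8}$$

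The second statement is void if $r_0=0$.

Pass to a subsequence on which the type is constant, the factors converge to $U^*,V^*$, and the column spaces of $\bar U_0,\bar V_0$ converge to $\mathcal U,\mathcal V$. Since $U^*V^{*T}=X_*$, both limiting factors have full column rank. By Lemmas 7 and 8 and by (7), we can choose $\Lambda$ with

$$\operatorname{def}(\bar{\mathcal M};\mathcal U,\mathcal V)\le r\sqrt d,\qquad\operatorname{def}(\mathcal M;U_1^*,V_2^*)\le1.$$

Choose $G',H'$ by Lemma 9.

By (8), our triples satisfy (5) and (6) up to an error $O(\eta^{2L})$, and their limit satisfies them exactly. Lemma 4 gives triples $(\tilde X,\tilde U,\tilde V)$ within $O(\eta^2)$ that satisfy them exactly. This perturbation is negligible compared with the singular values in (8). So the perturbed column spaces still converge to $\mathcal U,\mathcal V$, and the new triples are eventually regular.

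Lemma 9 now gives $\operatorname{rank}\tilde X\le r$. As $\tilde X\to X_*$, eventually $\tilde X\in\operatorname{span}\{X_*\}$. But then $\delta=O(\eta^2)=O(\delta^2)$, a contradiction. ∎

## 5 Convergence analysis

Let $\mathcal B$ be the unit sphere of $\mathcal M$, and let $X_*\in\mathcal B$ be a solution. Near $X_*$, the function $f=\rho^2/2$ is analytic. Write $\operatorname{grad}f$ for its gradient on $\mathcal B$, and $g=\|\operatorname{grad}f\|$.

For $X\in\mathcal B$ near $X_*$ and $Y=\mathcal T_r(X)$, we have

$$\|Y\|^2=1-\rho^2,\qquad\mathcal P_{\mathcal M}(Y)=(1-\rho^2)X-\operatorname{grad}f,$$

and the last two terms are orthogonal. Let $X_+$ be the next iterate. Comparing it with the line through $Y$ gives $\rho(X_+)^2\le1-\|\mathcal P_{\mathcal M}(Y)\|^2/\|Y\|^2$. Hence

$$\rho(X_+)^2\le\rho^2-g^2,\qquad\|X_+-X\|\le\frac g{1-\rho^2}\le2\rho.\tag{9}$$

### 5.1 A rate independent of the matrix size

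**Theorem 10.** *Let $X_*\in\mathcal B$ be an isolated solution, and let $\mu$ be as in Theorem 5. For every $X_0\in\mathcal B$ close enough to $X_*$, the iteration (1) satisfies*

$$\|X_\ell-X_*\|=O(\ell^{-1/(2\mu)}).$$

*Proof.* By (4), $\|X-X_*\|=O(\rho(X)^{1/\mu})$ on $\mathcal B$ near $X_*$. By (9), $\rho$ does not increase, and each step has length at most $2\rho(X_0)$. Induction therefore keeps the iterates in any prescribed neighbourhood of $X_*$ if $X_0$ is close enough.

The Bochnak–Łojasiewicz inequality [2] states that an analytic function with $f(0)=0$ satisfies $\|x\|\,\|\nabla f(x)\|\ge c|f(x)|$ near $0$. In particular, $g\ge c\rho^2$ near $X_*$. Then (9) gives

$$\rho(X_{\ell+1})^2\le\rho(X_\ell)^2-c^2\rho(X_\ell)^4,$$

so $\rho(X_\ell)^2=O(1/\ell)$. Now apply (4). ∎

### 5.2 A rank-one basis that is found slowly

The example uses repeated squaring, as in the classical examples for Łojasiewicz exponents [11]. One extra coordinate makes the subspace spanned by rank-one matrices.

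**Theorem 11.** *Let $k\ge3$, $r\ge1$ and $\kappa=2^{k-2}$. There is a subspace of dimension $k^2+1$ with an isolated solution $X_*\in\mathcal B$, and an open subset of $\mathcal B$ with $X_*$ in its closure, such that from every starting point in this subset, (1) converges to $X_*$ and*

$$\|X_\ell-X_*\|\ge c\,\ell^{-1/(\kappa-1)}\qquad(\ell\ge1).$$

*Here $c>0$ depends on the starting point. For $r=1$, the subspace has a rank-one basis, and every rank-one basis contains a multiple of $X_*$.*

*Proof.* First let $r=1$. Index rows and columns by $0,\dots,k$, and define $\mathcal M$ by the $2k$ independent equations

$$\begin{aligned}X_{i0}&=X_{0i}\quad(1\le i\le k),&X_{ii}&=X_{0,i+1}\quad(1\le i\le k-2),\\X_{k-1,k}&=X_{0,k-1},&X_{kk}&=X_{0k}.\end{aligned}$$

Let $X_*=e_0e_0^T$.

**The basis.** The subspace contains the unit matrices at all positions not occurring in these equations, including $X_*$. It also contains $aa^T$ for every vector

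$$a=(1,t,t^2,t^4,\dots,t^{\kappa},1)^T.$$

The last $k$ coordinates of $a$ are linearly independent functions of $t$. Hence these rank-one matrices span $\mathcal M$.

Let $X\in\mathcal M$ have rank one. If $X_{00}=0$, then row $0$ or column $0$ vanishes, so $X_{0k}=0$. If $X_{00}=1$, then $X=xx^T$ with

$$x_0=1,\qquad x_k^2=x_k,\qquad x_{k-1}(1-x_k)=0,\qquad x_{i+1}=x_i^2\quad(1\le i\le k-2).$$

So $x_k=1$ or $X=X_*$. Thus all rank-one matrices other than the multiples of $X_*$ lie in the hyperplane $X_{00}=X_{0k}$, and every rank-one basis needs $X_*$.

**The order of contact.** On the slice $X_{00}=1$ near $X_*$, the distance $\rho$ is comparable to the norm of the Schur complement

$$S_{ij}=X_{ij}-X_{i0}X_{0j}\qquad(1\le i,j\le k).$$

Let $t=X_{01}$, and let $y$ list all entries of $S$ except $S_{k-1,k}$. Their linear parts show that $(t,y)$ are analytic coordinates on the slice. Radial projection makes them coordinates on $\mathcal B$. On $y=0$ we have $S_{k-1,k}=t^\kappa$. Therefore

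$$\rho\asymp|t|^\kappa+\|y\|.\tag{10}$$

For $r>1$, replace each $X$ by $\operatorname{diag}(X,X_{00}I_{r-1})$ and normalize $X_*$. The Schur complement is unchanged, so (10) still holds. In particular $X_*$ is isolated. By Theorem 10 and its proof, iterates starting nearby stay nearby and converge to $X_*$.

**The rate.** By (10), the Hessian of $f$ in $y$ is positive definite at the origin. Since $g\le\rho$, we also have $\nabla_yf(t,0)=O(|t|^\kappa)$. Hence $g\ge c_1\|y\|-c_2|t|^\kappa$ with constants $c_1,c_2>0$. By (9) and (10), there are $K>0$ and $\gamma<1$ such that

$$\rho\ge K|t|^\kappa\quad\Longrightarrow\quad\rho(X_+)\le\gamma\rho.\tag{11}$$

In every step, $|t_+-t|=O(\rho)$.

Start near $X_*$ in the open set $\rho<\varepsilon|t|$, which by (10) has $X_*$ in its closure. While the hypothesis of (11) holds, $\rho$ decreases geometrically, and the total change of $t$ is $O(\varepsilon|t_0|)$. For small $\varepsilon$, the orbit therefore enters

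$$\Omega=\{\rho<2K|t|^\kappa\}.$$

In $\Omega$ we have $t_+=t\,(1+O(|t|^{\kappa-1}))$. Moreover, either $\rho<K|t|^\kappa$, or $\rho$ contracts by the factor $\gamma$. In both cases the next iterate lies in $\Omega$, provided that the neighbourhood is small. Consequently $|t_\ell|^{1-\kappa}$ grows by $O(1)$ per step, and $|t_\ell|\ge c\,\ell^{-1/(\kappa-1)}$. ∎

**Corollary 12.** *Let $\alpha(d,r)$ be the supremum of the exponents $\alpha$ for which (1) converges locally with error $O(\ell^{-\alpha})$ at every isolated rank-$r$ solution of every subspace of dimension at most $d$. For $d\ge10$,*

$$\exp(-Cr^3\sqrt d)\ \le\ \alpha(d,r)\ \le\ \frac1{2^{\lfloor\sqrt{d-1}\rfloor-2}-1}.$$

*In particular, $\alpha(d,r)=2^{-\Theta(\sqrt d)}$ for fixed $r$.*

**Remark.** Near a normalized rank-one matrix, the soft thresholding used in Phase I of [14] returns a positive multiple of $\mathcal T_1(X)$. The two phases then have the same iteration map, as observed there. So for $r=1$, the results of this section apply to Phase I as well.
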